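# Downgrading the 1-center of a tree in optimal expected time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of raising the vertex weights of a tree, subject to individual bounds and a linear budget, so that the optimal value of the vertex 1-center problem becomes as large as possible. Gassner solved this downgrading problem in $\mathcal O(n^2)$ time. For positive weights, lengths and costs we give a Las Vegas algorithm with expected running time $\mathcal O(n\log n)$ on the real RAM. We prove a matching lower bound in the algebraic computation tree model, valid already for paths and for Las Vegas algorithms. If roots of polynomials of bounded degree can be taken at unit cost, a deterministic variant runs in $\mathcal O(n\,\alpha(n)\log^3 n)$ time, where $\alpha$ is the inverse Ackermann function. We also solve the upgrading problem on trees in $\mathcal O(n\log^4 n)$ expected time on the real RAM.

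**Keywords:** location problem, vertex center, downgrading, upgrading, tree, upper envelope, randomized algorithm, lower bound.

## 1 Introduction

A 1-center of a network is a vertex whose largest weighted distance to a customer is as small as possible. In the upgrading and downgrading versions, a budget is spent on the customers' weights before the center is chosen. An upgrader lowers weights to help the locator, and a downgrader raises them to do harm.

Gassner [8] introduced both versions. She solved upgrading in $\mathcal O(n^2)$ time from the distance matrix, proved downgrading strongly $\mathcal{NP}$-hard on general graphs, and solved downgrading on trees in $\mathcal O(n^2)$ time. Her algorithms spend linear time on each vertex or edge. Her examples show that the resulting values need not be unimodal along a path, so the usual centroid search does not apply. In this paper we treat all vertices or edges simultaneously and determine the randomized complexity of downgrading on trees.

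### 1.1 Related problems

The unmodified 1-center problem on a tree takes linear time (Megiddo [13]). Ben-Moshe et al. [2] study a different budget model, in which the investment determines the edge lengths. Gawrychowski et al. [9] prove a tight $\Theta(n\log n)$ bound for another location problem on trees, the decision version of weighted dispersion. For the two problems considered here, we know of no improvement on the quadratic bounds of [8].

We use several established ideas:

- Chan's randomized reduction of optimization to decision [5];
- parametric search (Megiddo [14], Cole [7]);
- random sampling with conflict lists (Clarkson and Shor [6]) and backwards analysis (Seidel [15]);
- Davenport–Schinzel sequences [16].

For upgrading we sum rational functions by fast polynomial arithmetic. Aronov and Katz [1] used this method in geometry, and Cabello [4] applied it to sums of inverse distances in graphs.

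### 1.2 Organization and contribution of this paper

Let $G=(V,E)$ be a tree with $n\ge2$ vertices, positive edge lengths and distance function $d$. Each vertex has a weight $w_v>0$, a cost coefficient $c_v>0$ and a bound $u_v\ge0$. The budget is $B>0$. Put

$$z(w)=\min_{x\in V}\max_{v\in V}w_vd(v,x),\qquad \Delta=\Big\{\delta\ \Big|\ \sum_v c_v\delta_v\le B,\ 0\le\delta_v\le u_v\Big\}.$$

Down1Center asks for $z^*=\max_{\delta\in\Delta}z(w+\delta)$ and a maximizer. Up1Center, where $u_v\le w_v$, asks for $\min_{\delta\in\Delta}z(w-\delta)$ and a minimizer.

Our main result is that **Down1Center on trees has Las Vegas complexity $\Theta(n\log n)$** in the model of Subsection 1.3 (Theorems 4.1 and 4.4).

Section 2 collects structural facts, and Section 3 treats Up1Center. Section 4 contains the lower bound, the optimal algorithm and a deterministic near-linear algorithm for Down1Center. Section 5 supplies the main new subroutine. It finds farthest vertices in a tree whose additive vertex weights depend on a parameter.

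### 1.3 Notation

We use the unit-cost real RAM with arithmetic, square roots and comparisons, but without rounding of reals. A Las Vegas algorithm may draw random bits and never returns a wrong answer. Logarithms are binary.

The tree is rooted at a vertex $o$. For $j\ne o$, let $j^-$ be the parent of $j$ and $V_j$ the vertex set of its subtree. Write $D_v=d(o,v)$, and let $\langle x,y\rangle$ be the distance from $o$ to the lowest common ancestor of $x$ and $y$. Then

$$d(x,y)=D_x+D_y-2\langle x,y\rangle .$$

These numbers are available in constant time after linear preprocessing [11]. Fix a preorder $\preceq$. We use two elementary facts.

- **(T1)** The two smallest of $\langle x,y\rangle,\langle y,z\rangle,\langle x,z\rangle$ are equal.
- **(T2)** If $x\preceq y\preceq z$, then $\langle x,z\rangle=\min\{\langle x,y\rangle,\langle y,z\rangle\}$.

A *hyperbola* is a function $\mu\mapsto\gamma-\kappa/(\mu+\beta)$ on $[0,B]$ with $\beta>0$ and $\kappa\ge0$. Two different hyperbolas meet at most twice. Identical ones are ranked by a fixed order of their indices.

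A sequence on $k$ symbols with no equal neighbours and no subsequence $abab$ has length at most $2k-1$ [16]. Hence the upper envelope of $k$ hyperbolas has fewer than $2k$ arcs.

The *envelope tree* of a list of $m$ hyperbolas is a balanced binary tree over the list, in which each node stores the upper envelope of its leaves. It is built by merging in $\mathcal O(m\log m)$ time. Every interval of the list is the disjoint union of $\mathcal O(\log m)$ *canonical* nodes.

## 2 Centers and farthest vertices in a tree

We start from the following duality.

**Theorem 2.1** (Gassner [8, Theorem 2.5])**.** *The value $z(w)$ is the maximum of $\min\{w_sd(s,j),\,w_td(t,i)\}$ over all edges $\{i,j\}$, all $s$ on the side of $i$ and all $t$ on the side of $j$.*

Now let each vertex $t$ of some set carry a real number $\varphi_t$. The words *far* and *farthest from $y$* refer to $d(y,t)+\varphi_t$. Equivalently, they refer to $h_t-2\langle t,y\rangle$, where $h_t=D_t+\varphi_t$. A subset of $A$ *represents* $A$ if, for every $y\in V$, it contains a member of $A$ farthest from $y$. The empty set represents itself.

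The next lemma is the classical double sweep (cf. Handler [10]) with additive weights.

**Lemma 2.2.** *If $a\in A$ is farthest from $o$ and $b\in A$ is farthest from $a$, then $\{a,b\}$ represents $A$.*

*Proof.* Let $t\in A$ and $y\in V$. If $\langle t,y\rangle\ge\langle a,y\rangle$, then $a$ is at least as far from $y$ as $t$. Otherwise (T1) gives $\langle t,y\rangle=\langle t,a\rangle$, so

$$h_t-2\langle t,y\rangle\le h_b-2\langle a,b\rangle .$$

We have $h_a\ge h_b$ and $\min\{\langle a,y\rangle,\langle b,y\rangle\}\le\langle a,b\rangle$. So one of $a,b$ is at least as far from $y$ as $t$. □

**Lemma 2.3.** *Let $g$ be the last vertex of a set $C$ in preorder.*

*(a) If $g\preceq y$, then every $t\in C$ satisfies*

$$h_t-2\langle t,y\rangle=\max\{h_t-2\langle t,g\rangle,\ h_t-2\langle g,y\rangle\}.$$

*(b) Give $t\in C$ the colour $\langle t,g\rangle$. Let $t_0\in C$ be farthest from $o$, and let $t_1\in C$ be farthest from $g$. Let $t_2$ be farthest from $g$ among the members of $C$ whose colour differs from that of $t_1$, if there are any. Suppose that $t\in C$, $g\preceq\sigma$ and $\langle t,y\rangle<\langle\sigma,y\rangle$. Then one of $t_0,t_1,t_2$ is at least as far from $y$ as $t$.*

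*Both statements remain true if the preorder is reversed.*

*Proof.* Part (a) follows from (T2). It implies (b) when $g\preceq y$.

If $y\preceq g$, then (T2) gives $\langle y,g\rangle\ge\langle y,\sigma\rangle>\langle t,y\rangle$. By (T1),

$$\langle t,g\rangle=\langle t,y\rangle\ne\langle y,g\rangle .$$

Hence some $t'\in\{t_1,t_2\}$ has a colour different from $\langle y,g\rangle$ and is at least as far from $g$ as $t$. By (T1), $\langle t',y\rangle\le\langle t',g\rangle$. Thus

$$h_{t'}-2\langle t',y\rangle\ge h_{t'}-2\langle t',g\rangle\ge h_t-2\langle t,g\rangle=h_t-2\langle t,y\rangle .$$

The order enters only through (T2), which is invariant under reversal. □

## 3 Upgrading the 1-center of a tree

In this section the root is arbitrary. For a fixed location $x$ let

$$\zeta(x)=\min_{\delta\in\Delta}\max_v(w_v-\delta_v)d(v,x).$$

The optimal value of Up1Center is $\min_x\zeta(x)$. A single value $\zeta(x)$ and its minimizer can be found in $\mathcal O(n)$ time [8, Section 3].

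**Lemma 3.1.** *For $L>0$, all vertices $x$ with $\zeta(x)<L$ can be found in $\mathcal O(n\log^3n)$ time.*

*Proof.* Put

$$C_L(x)=\sum_{v\ne x}c_v\max\{0,\ w_v-L/d(v,x)\}.$$

For $L\ge0$, we have $\zeta(x)\le L$ exactly when $\max_v(w_v-u_v)d(v,x)\le L$ and $C_L(x)\le B$. As a function of $L$, the cost $C_L(x)$ is continuous, and it decreases strictly while it is positive. Since $B>0$, we have $\zeta(x)<L$ exactly when both inequalities are strict.

The first inequality is tested for all $x$ in linear time by Lemma 2.2, with $\varphi_v=-L/(w_v-u_v)$ on the vertices with $w_v>u_v$.

To compute $C_L$, split the tree at a centroid $g$ into two subtrees that share only $g$ and have at most two thirds of the edges each. Recurse down to single edges. It remains to add the contributions of the vertices $v\ne g$ of one part to the vertices $x\ne g$ of the other. Let $k$ be the size of the current tree, $a_v=d(v,g)$ and $\xi_x=d(g,x)$.

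Sort the numbers $L/w_v-a_v$ and $\xi_x$ into one list. The amount to be added at $x$ is

$$\sum_{v\text{ before }x}c_vw_v-L\sum_{v\text{ before }x}\frac{c_v}{\xi_x+a_v}.$$

The first sum is a prefix sum. For the second, build a balanced binary tree over the list. Going upwards, compute for each node the polynomial $\Pi=\prod_x(X-\xi_x)$ and the unreduced fraction $\sum_v c_v/(X+a_v)$, both taken over the node's entries.

Going downwards, give each node the numerator and denominator of the sum over all $v$ preceding the node, each reduced modulo its $\Pi$. A left child reduces the pair of its parent. A right child first adds the fraction of its sibling by cross-multiplication. At the leaf of $x$ we obtain the numerator and the positive denominator of the required sum.

Polynomials of degree $q$ can be multiplied and divided in $\mathcal O(q\log q)$ time by the fast Fourier transform. The necessary roots of unity are obtained by square roots. So one split costs $\mathcal O(k\log^2k)$, and the total is $\mathcal O(n\log^3n)$. □

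Start with all vertices as candidates. Pick a random candidate $x$, compute $L=\zeta(x)$, and keep only the candidates with a smaller value. Stop if $L=0$ or none remains. Each round at least halves the candidate set with probability at least $1/2$. This proves the following result.

**Theorem 3.2.** *Up1Center on a tree can be solved by a Las Vegas algorithm in $\mathcal O(n\log^4n)$ expected time on the real RAM.*

## 4 Downgrading the 1-center of a tree

### 4.1 A lower bound for paths

Let $m\ge4$, $M=10m^2$ and $x\in[1,m-1]^m$. We place $3m+1$ vertices on the real line and join consecutive ones. All weights equal $w=1/(4M)$, and $B=m$. The table determines the remaining data, all of which are positive.

| vertex | position | $w+u$ | $c\,u$ |
|---|---|---|---|
| $s_k$, $1\le k\le m$ | $-M-k$ | $1/(M+k+x_k)$ | $m-x_k$ |
| $v_p$, $0\le p\le m$ | $p$ | $1/(3M)$ | $1$ |
| $t_l$, $1\le l\le m$ | $M+l$ | $1/(M+1)$ | $l$ |

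If some $x_k$ is an integer $l$, raise $s_k$ and $t_l$ fully. This costs $m$, and Theorem 2.1 with the edge $\{v_{l-1},v_l\}$ gives $z^*\ge1$.

Call $x$ *special* if all its coordinates lie in $\mathbb Z+\frac12$. We claim that then $z^*<1$. Otherwise Theorem 2.1 yields $\delta\in\Delta$, an edge $\{i,j\}$ with $i$ left of $j$, a vertex $s$ on the left side and a vertex $t$ on the right side such that

$$(w+\delta_s)d(s,j)\ge1,\qquad (w+\delta_t)d(t,i)\ge1 .$$

The path is shorter than $3M$, and each outer group is shorter than $m$. The bounds on the weights therefore force $s=s_k$ and $t=t_l$ for some $k,l$. They also force $j$ to lie at or to the right of $x_k$, and $i$ at or to the left of $l-1$. So the edge is $\{v_{p-1},v_p\}$ with $x_k\le p\le l$, and $l\ge x_k+\frac12$.

Both distances are at most $M+2m$. Hence for $v\in\{s,t\}$,

$$\frac{\delta_v}{u_v}\ge\frac{1/(M+2m)-w}{1/M-w}\ge1-\frac{8m}{3M}>1-\frac1{3m}.$$

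The cost exceeds $(1-\frac1{3m})(m+\frac12)>m$, a contradiction.

A connected set containing two special points contains a point with an integer coordinate. Thus the $(m-2)^m$ special points lie in different components of $W=\{x\in[1,m-1]^m\mid z^*<1\}$.

An algorithm for Down1Center decides membership in $W$ with $\mathcal O(m)$ additional steps. Fix its random bits. By Ben-Or [3], the inputs in $\mathbb R^m$ that follow a given path of length at most $h$ in an algebraic computation tree form a set with $2^{\mathcal O(m+h)}$ components. There are $2^{\mathcal O(h)}$ such paths. So at most $2^{\mathcal O(m+h)}$ special points are accepted within $h$ steps.

For $h=\varepsilon m\log m$, with a small constant $\varepsilon>0$ and large $m$, this is less than half of the special points. Averaging over the random bits gives a special point with expected running time at least $h/2$.

**Theorem 4.1.** *In the algebraic computation tree model, every deterministic or Las Vegas algorithm for Down1Center needs $\Omega(n\log n)$ expected time in the worst case, even on paths.*

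### 4.2 An optimal algorithm for trees

Replace $u_v$ by $\min\{u_v,B/c_v\}$, which does not change $\Delta$. An investment of $\lambda\in[0,B]$ in $v$ gives it the weight

$$w_v(\lambda)=w_v+\min\{u_v,\lambda/c_v\}.$$

**Choose the root $o$ to be a vertex 1-center for the weights $w_v(B/2)$**, and let $L_0>0$ be its objective value. This takes $\mathcal O(n\log n)$ time [12].

A *triple* $(s,t,j)$ consists of vertices $j\ne o$, $t\in V_j$ and $s\in V$. Its value is

$$\operatorname{val}(s,t,j)=\max_{0\le\lambda\le B}\min\{w_t(\lambda)d(t,j^-),\ w_s(B-\lambda)d(s,j)\}.$$

Both functions in the minimum have at most two linear pieces, so the value and a best $\lambda$ take constant time.

Call the triple *proper* if $s\notin V_j$. By Theorem 2.1, $z^*$ is the largest value of a proper triple. A best proper triple yields an optimal $\delta$, supported on $s$ and $t$. Our choice of root allows us to drop the condition $s\notin V_j$.

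**Lemma 4.2.** *Every improper triple has value at most $L_0$. A proper triple of value at least $L_0$ can be found in linear time.*

*Proof.* If $s\in V_j$, then $d(s,j)\le D_s$ and $d(t,j^-)\le D_t$. One of $\lambda$ and $B-\lambda$ is at most $B/2$, and $w_v(B/2)D_v\le L_0$ for all $v$. This proves the first claim.

For the second, choose $t$ with $w_t(B/2)D_t=L_0$, and let $j$ be the child of $o$ towards $t$. Since $o$ is a 1-center, some $s$ satisfies $w_s(B/2)d(s,j)\ge L_0$. This $s$ is not in $V_j$, because $d(s,j)<D_s$ holds there. Take $\lambda=B/2$. □

It therefore suffices to start from this triple and to search among all triples for strictly better ones.

**Lemma 4.3.** *Let $S,U,F\subseteq V$ have at most $m$ elements each, with $o\notin F$, and let $L>0$. A Las Vegas algorithm decides in $\mathcal O(m\log m)$ expected time whether some triple in $S\times U\times F$ has value greater than $L$.*

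*Proof.* The test has two phases.

*Phase 1: the investment in $t$.* Call $t\in U$ *eligible* for $j\in F$ if $t\in V_j$ and $(w_t+u_t)d(t,j^-)>L$.

Among the ancestors of $t$ in $F$, including $t$ itself, those for which $t$ is eligible form an initial segment from the root. Let $a(t)$ be the lowest of them, and discard $t$ if there is none. We find all $a(t)$ by scanning $U\cup F$ in preorder and performing binary searches on the stack of ancestors in $F$.

Now $t$ is eligible for $j$ exactly when $a(t)\in V_j$. If $U$ is sorted by the preorder of $a(t)$, the vertices eligible for $j$ thus form an interval. Discard $j$ if this interval is empty.

For an eligible $t$, the inequality $w_t(\lambda)d(t,j^-)>L$ is equivalent to

$$H_t(\lambda):=D_t-\frac{Lc_t}{\lambda+c_tw_t}>D_{j^-},$$

and it holds at $\lambda=B$. Let $\tau_j<B$ be the least $\lambda\ge0$ such that $H_t(\lambda)\ge D_{j^-}$ for some eligible $t$. Denote such a vertex by $t_j$.

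Build the envelope tree of the hyperbolas $H_t$. In increasing order of $D_{j^-}$, append each $j$ to the lists of the canonical nodes of its interval. All envelopes are strictly increasing, so one scan at each node serves its whole list. This gives all $\tau_j$ and $t_j$ in $\mathcal O(m\log m)$ time.

*Phase 2: the investment in $s$.* Put $\mu_j=B-\tau_j$. A triple of value greater than $L$ exists if and only if

$$d(s,j)-L/w_s(\mu_j)>0\quad\text{for some }s\in S\text{ and some remaining }j\in F.\tag{1}$$

Indeed, a triple of value greater than $L$ needs $\lambda\ge\tau_j$, which implies (1) by monotonicity. Conversely, if (1) holds, then any $\lambda$ slightly above $\tau_j$ shows that $\operatorname{val}(s,t_j,j)>L$.

For $\mu\le c_su_s$, the function $-L/w_s(\mu)$ is the hyperbola $-Lc_s/(\mu+c_sw_s)$. Theorem 5.1 below finds, for every $\mu_j$, at most two vertices that represent all $s$ with $\mu_j\le c_su_s$.

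For $\mu\ge c_su_s$ the function is constant. A second application of Theorem 5.1, in the variable $B-\mu$, handles these vertices. It then suffices to check (1) for at most four vertices per $j$. □

We pass from decision to optimization by Chan's method [5]. Keep the best triple found so far, starting with that of Lemma 4.2, and let $L$ be its current value.

To process $(S,U,F)$ with at most $m$ elements in each set, enumerate all triples if $m\le16$. Otherwise split each set into 16 parts of size at most $\lceil m/16\rceil$. Visit the $16^3$ combinations in random order, and process a combination recursively only if Lemma 4.3 reports a triple of value greater than the current $L$.

The $k$-th combination causes a recursive call only if its best value strictly exceeds those of all its predecessors. This has probability at most $1/k$. Since $1+\ln 16^3<10$, the expected time satisfies

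$$T(m)\le10\,T(\lceil m/16\rceil)+\mathcal O(m\log m).$$

Hence $T(m)=\mathcal O(m\log m)$. The call on $(V,V,V\setminus\{o\})$ ends with a best triple, which is proper by Lemma 4.2.

**Theorem 4.4.** *Down1Center on a tree can be solved by a Las Vegas algorithm in $\mathcal O(n\log n)$ expected time on the real RAM.*

### 4.3 A deterministic algorithm for trees

**Theorem 4.5.** *On a real RAM that finds the roots of polynomials of bounded degree at unit cost, Down1Center on a tree can be solved deterministically in $\mathcal O(n\,\alpha(n)\log^3n)$ time.*

*Proof.* We first give a deterministic version of Phase 2 for the whole tree. For $C\subseteq V$ put

$$E_{C,y}(\mu)=\max_{s\in C}\big(D_s-L/w_s(\mu)-2\langle s,y\rangle\big).$$

This is the maximum of two envelopes. One consists of hyperbolas restricted to intervals $[0,c_su_s]$, and the other of constants restricted to intervals $[c_su_s,B]$. In either envelope, a pattern $ababa$ would force three crossings on the common domain of two functions. So $E_{C,y}$ has $\mathcal O(|C|\,\alpha(|C|))$ arcs, by the Hart–Sharir bound for Davenport–Schinzel sequences of order three [16].

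Build a balanced binary tree over $V$ in preorder. For each node $C$, store $E_{C,g}$ for $g=o$ and for the first and the last vertex of $C$. Suppose that $y$ lies at or beyond an end $g$ of $C$. Then Lemma 2.3(a) gives

$$E_{C,y}=\max\{E_{C,g},\ E_{C,o}-2\langle g,y\rangle\}.\tag{2}$$

By (2), the envelopes of a node are obtained from those of its children by a constant number of merges. For each $j$, split $V$ into $\mathcal O(\log n)$ nodes that lie on one side of $j$, and evaluate (2) at $\mu_j$. If the requests are served in the order of $\mu_j$, we decide (1), and hence whether $z^*>L$, in $\mathcal O(n\alpha(n)\log n)$ time. A positive answer comes with a triple of value greater than $L$.

If $z^*=L_0$, Lemma 4.2 solves the problem. Otherwise we use parametric search [14]. We simulate the test with $L$ indeterminate, and maintain bounds $L'<z^*\le L''$, starting from $L'=L_0$ and $L''=\infty$.

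Each comparison is a semialgebraic condition on $L$ of constant size, so it has $\mathcal O(1)$ critical values. For each of them we ask whether $z^*$ is larger, and update the bounds. Afterwards the comparison has a single outcome on $(L',L'')$.

In the simulation, replace every scan by independent binary searches. Thus a merge ranks each breakpoint in the other list and then treats each resulting interval separately, and each request is located separately. The comparisons involving $L$ then fall into $\mathcal O(\log n)$ stages: one for the vertices $a(t)$, a constant number for each level of the two binary trees, and a constant number for combining answers. Each stage consists of $\mathcal O(n\alpha(n))$ independent sequences of $\mathcal O(\log n)$ questions.

Following Cole [7], give an unfinished sequence the weight $4^{-q}$ once $q$ of its questions are answered. A test at the weighted median of the pending questions advances at least half of the total weight. The total weight therefore falls to at most $5/8$ of its value. Every unfinished sequence has weight $n^{-\mathcal O(1)}$, so a stage needs $\mathcal O(\log n)$ tests. In all, $\mathcal O(\log^2n)$ tests suffice, and they dominate the running time.

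The simulation returns one triple whose value exceeds every $L\in(L',z^*)$. It is optimal, and it is proper because $z^*>L_0$. □

## 5 Farthest vertices under parametric additive weights

A *site* is a vertex $s$ together with a hyperbola $\varphi_s$ and a *limit* $\lambda_s\in[0,B]$. It is *active* at $\mu$ if $\mu\le\lambda_s$. At a given $\mu$ we use the terms of Section 2 with the numbers $\varphi_s(\mu)$ and $h_s(\mu)=D_s+\varphi_s(\mu)$.

**Theorem 5.1.** *Let the tree be preprocessed as in Subsection 1.3. Suppose that at most $m$ sites and a set $Q\subseteq[0,B]$ of at most $m$ numbers are given. In $\mathcal O(m\log m)$ expected time, a Las Vegas algorithm finds for every $\mu\in Q$ at most two sites that represent the sites active at $\mu$.*

The idea is to compare the sites with a random sample, as seen from the root. Few sites beat the sample, and they are treated recursively. Among the others, the best sample site can serve as the first vertex in Lemma 2.2. This vertex changes so rarely that we can afford to search for the second.

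### 5.1 Envelopes over few intervals

Consider $k$ sites, a vertex $g$, and a sorted family of $N\ge1$ closed subintervals of $[0,B]$ with positive lengths and disjoint interiors. A site *spans* an interval if it is active throughout it.

At a point of an interval, the *leader* is the site farthest from $g$ among the sites spanning that interval. If the sites are coloured, the *runner-up* is the farthest spanning site whose colour differs from the leader's. Either may fail to exist. An *arc* is a maximal closed subinterval with one leader.

In these definitions we ignore the finitely many points where different functions tie. By continuity, leader and runner-up keep their maximality at such points and at the ends of their subintervals.

**Lemma 5.2.** *(a) There are at most $8k+2N\lceil\log N\rceil$ arcs.*

*(b) The subdivision into pieces with constant leader and runner-up has $\mathcal O(k+N\log2N)$ pieces. It can be computed in $\mathcal O((k+N\log2N)\log2k)$ time.*

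*Proof.* (a) We use the standard halving argument for sequences made of few blocks (cf. [16]). A site spanning one interval spans all earlier ones. A pattern $ababa$ among the leaders would therefore give three crossings of two hyperbolas. Within one interval, even $abab$ is impossible.

Keep one occurrence of each leader in each interval. This retains at least half of the sequence. Split the intervals into two halves, and let $k^*$ sites occur in both.

In either half, the occurrences of these $k^*$ sites contain no $abab$, since an occurrence in the other half would extend it to an alternation of length five. Equal neighbours arise only between different intervals. So these sites have at most $4k^*+N$ occurrences in total.

Recurse on the remaining sites of each half. Each site is charged once, and there are $\lceil\log N\rceil$ levels. The retained sequence thus has length at most $4k+N\lceil\log N\rceil$.

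(b) Keep each colour independently with probability $1/2$. Consider a point where only the runner-up changes. With probability at least $1/8$, the colour of the leader is deleted and the colours of the two runners-up are kept. The point is then a change of leader among the remaining sites. So the number of such points is at most eight times the bound in (a).

For the computation, sort the sites by limit and apply divide and conquer. For each part, replace every maximal run of intervals spanned by the same sites of that part by its convex hull. The leader and runner-up of a union are among the leaders and runners-up of its two halves. Merging therefore takes linear time.

Let the parts on one level have $N_1,N_2,\dots$ hulls. The parts are consecutive in the order of limits, so $\sum_i\max\{0,N_i-2\}\le N$. Their subdivisions hence have total size $\mathcal O(k+N\log2N)$. There are $\mathcal O(\log2k)$ levels. □

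### 5.2 A sample with few conflicts

Let $[0,B]$ be divided into $N$ intervals, called *slabs*. For a set $R$ of sites, consider its arcs over the slabs with $g=o$. Let $\sigma_I$ be the leader on the arc $I$.

A *conflict* is a pair $(t,I)$ such that the site $t$ spans the slab of $I$ and $h_t>h_{\sigma_I}$ somewhere on $I$.

**Lemma 5.3.** *Let there be between $1$ and $m$ sites, and let $p$ be an integer with $4+N\lceil\log N\rceil\le p\le m$. In $\mathcal O(m\log m)$ expected time one can find a set $R$, its arcs and all its conflicts, such that $R$ contains a site of largest limit, there are at most $20p$ arcs, and there are at most $100m$ conflicts.*

*Proof.* If there are at most $2p$ sites, take all of them. There are then no conflicts, and Lemma 5.2 bounds the arcs.

Otherwise let $R_\rho$ consist of a fixed site of largest limit and the first $\rho$ of the other sites in a random order. For $\rho\ge p$, Lemma 5.2 shows that $R_\rho$ has $e_\rho\le10\rho$ arcs.

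Let the next site own $a_\rho$ arcs of $R_{\rho+1}$ and conflict with $b_\rho$ arcs of $R_\rho$. Given $R_{\rho+1}$, this site is uniform among $\rho+1$ sites. Hence $\mathbb E\,a_\rho\le10$.

At most $2a_\rho$ of the $b_\rho$ old arcs contain an endpoint of an arc of the new site in their interior. The others disappear. Each arc of the new site adds itself and splits at most one old arc in two. Therefore

$$e_{\rho+1}\le e_\rho-(b_\rho-2a_\rho)+2a_\rho .$$

Summing over $\rho=p,\dots,2p-1$ gives $\sum_\rho\mathbb E\,b_\rho\le40p+10p$.

Choose $\rho$ uniformly in this range. Given $R_\rho$, the next site is uniform among at most $m$ sites, so $R_\rho$ has at most $50m$ conflicts in expectation. With probability at least $1/2$ it has at most $100m$.

Its arcs are computed by Lemma 5.2. To list the conflicts, sort all sites by limit and build the envelope tree of the unrestricted hyperbolas $h_t$. The sites spanning a slab form a suffix of this list. Send each arc $I$ to the canonical nodes of the suffix for its slab.

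Process the tree level by level from the top. At a node, one scan of its envelope and its sorted list of arcs finds the arcs $I$ on which the envelope exceeds $h_{\sigma_I}$ somewhere. Pass these to both children, or report them at a leaf.

Different successful pairs of a node and an arc on one level certify different conflicts. Abort and draw a new sample as soon as one level has more than $100m$ successes, or more than $100m$ conflicts have been reported. Each attempt takes $\mathcal O(m\log m)$ time, and the expected number of attempts is at most two. □

### 5.3 Proof of Theorem 5.1

Put

$$r=\lceil m^{1/1000}\rceil,\qquad K=r^3,\qquad p=\lceil m/r^2\rceil .$$

Instances without sites, or with $m$ below a sufficiently large constant, are solved directly by Lemma 2.2. Otherwise proceed as follows.

1. **Sampling.** Cut $[0,B]$ between consecutive elements of $Q$ into $N\le\lceil m/K\rceil$ slabs, each with at most $K$ elements of $Q$. Since $m$ is large, Lemma 5.3 applies. The sample contains a site of largest limit, so its arcs cover every slab that some site spans. Assign each $\mu\in Q$ in such a slab to one arc containing it.

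2. **Recursion.** For a slab $J$, let $X_J$ consist of the sites with $\min J\le\lambda_s<\max J$ and the sites that conflict with an arc of $J$. Then $\sum_J|X_J|\le101m$. Split $X_J$ into $\lceil|X_J|/K\rceil$ groups of at most $K$ sites, and solve the problem recursively for each group and $Q\cap J$. There are at most $N+101m/K\le103m/K$ calls.

3. **Candidates.** Sort the sites in preorder. Split this list into at most $r$ consecutive *blocks* of nearly equal size, and repeat within each block down to single sites. The hierarchy has depth at most $1000$.

   A block is *visible* from a site $\sigma$ if it is a sibling of a block containing $\sigma$. At most $1000r$ blocks are visible from $\sigma$, and they partition the other sites.

   For a block $C$, let $\mathcal I_C$ be the family of arcs $I$ such that $C$ is visible from $\sigma_I$. If this family is nonempty, apply Lemma 5.2(b) to $C$ and $\mathcal I_C$ three times, with $g$ equal to $o$, to the first site of $C$ and to the last site of $C$. Use the colours $\langle\cdot,g\rangle$. Let $Y_I$ be the set of all leaders and runners-up obtained on $I$.

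4. **Double sweep.** Let $Z_I$ consist of $\sigma_I$ and those sites of $Y_I$ that span the slab of $I$ and do not conflict with $I$. Throughout $I$, the site $\sigma_I$ is farthest from $o$ within $Z_I$. Compute the upper envelope of the hyperbolas $d(\sigma_I,t)+\varphi_t$ for $t\in Z_I$. For each $\mu$ assigned to $I$, read off a maximizer. By Lemma 2.2, this site and $\sigma_I$ represent $Z_I$ at $\mu$.

5. **Combination.** For each $\mu\in Q$, collect the sites returned in Steps 2 and 4. Reduce them to at most two by Lemma 2.2.

*Correctness.* Fix $\mu\in Q\cap J$ and $y\in V$. All collected sites are active at $\mu$. Let $t$ be any active site. We show that some collected site is at least as far from $y$ as $t$.

If $t\in X_J$, this follows by induction. Otherwise $t$ spans $J$, so $\mu$ is assigned to an arc $I$. The site $t$ does not conflict with $I$, so $h_t(\mu)\le h_\sigma(\mu)$ for $\sigma=\sigma_I$. If $\langle t,y\rangle\ge\langle\sigma,y\rangle$, then $\sigma$ itself is at least as far from $y$ as $t$.

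In the remaining case $t\ne\sigma$, so $t$ lies in a block visible from $\sigma$. This block lies entirely before or entirely after $\sigma$ in preorder. Let $g$ be its end nearer to $\sigma$, and let $C'$ be the set of its sites that span $I$. Then $t\in C'$.

The proof of Lemma 2.3 uses only that all members of the set lie on one side of $g$, and not that $g$ belongs to the set. It therefore applies to $C'$ and $g$, and gives a site $t'\in Y_I$ that is active at $\mu$ and at least as far from $y$ as $t$.

If $t'\in X_J$, Step 2 supplies a site at least as far from $y$. Otherwise $t'$ spans $J$ and does not conflict with $I$. Then $t'\in Z_I$, and Step 4 supplies such a site.

*Running time.* In Step 3 we have

$$\sum_C|C|=\mathcal O(m),\qquad\sum_C|\mathcal I_C|\le20p\cdot1000r=\mathcal O(m/r)=\mathcal O(m/\log m).$$

By Lemma 5.2, this step takes $\mathcal O(m\log m)$ time and $\sum_I|Y_I|=\mathcal O(m)$. Membership of a candidate in $Z_I$ is tested in constant time, so Step 4 also takes $\mathcal O(m\log m)$ time. Step 5 handles $\mathcal O(m)$ sites in total. The worst-case expected time thus satisfies

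$$T(m)\le103\,\frac mK\,T(K)+\mathcal O(m\log m).$$

For large $m$ we have $103\log K\le\frac12\log m$. Induction gives $T(m)=\mathcal O(m\log m)$. □

## 6 Conclusion

Downgrading the vertex 1-center of a tree takes $\mathcal O(n\log n)$ expected time on the real RAM, and no Las Vegas algorithm in the algebraic computation tree model is asymptotically faster. Upgrading on trees also takes near-linear expected time. All bounds count operations on real numbers. The constants in Section 5 are very large, so that algorithm is mainly of theoretical interest.

Our deterministic algorithm for downgrading misses the lower bound by a factor of $\alpha(n)\log^2n$. We leave open whether this gap can be closed, and what the exact complexity of upgrading on trees is.

## References

[1] B. Aronov and M. J. Katz, Batched point location in SINR diagrams via algebraic tools, *ACM Transactions on Algorithms* **14**, 2018.

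[2] B. Ben-Moshe, M. Elkin, L.-A. Gottlieb, and E. Omri, Optimizing budget allocation for center and median points, *Theoretical Computer Science* **627**, 13–25, 2016.

[3] M. Ben-Or, Lower bounds for algebraic computation trees, *Proceedings of the 15th ACM Symposium on Theory of Computing*, 80–86, 1983.

[4] S. Cabello, Computing the inverse geodesic length in planar graphs and graphs of bounded treewidth, arXiv:1908.01317, 2019.

[5] T. M. Chan, Geometric applications of a randomized optimization technique, *Discrete & Computational Geometry* **22**, 547–567, 1999.

[6] K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete & Computational Geometry* **4**, 387–421, 1989.

[7] R. Cole, Slowing down sorting networks to obtain faster sorting algorithms, *Journal of the ACM* **34**, 200–208, 1987.

[8] E. Gassner, Up- and downgrading the 1-center in a network, *European Journal of Operational Research* **198**, 370–377, 2009. Numbering refers to the version of July 17, 2007.

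[9] P. Gawrychowski, N. Krasnopolsky, S. Mozes, and O. Weimann, Dispersion on trees, arXiv:1706.09185, 2017.

[10] G. Y. Handler, Minimax location of a facility in an undirected tree graph, *Transportation Science* **7**, 287–293, 1973.

[11] D. Harel and R. E. Tarjan, Fast algorithms for finding nearest common ancestors, *SIAM Journal on Computing* **13**, 338–355, 1984.

[12] O. Kariv and S. L. Hakimi, An algorithmic approach to network location problems. I: The p-centers, *SIAM Journal on Applied Mathematics* **37**, 513–538, 1979.

[13] N. Megiddo, Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems, *SIAM Journal on Computing* **12**, 759–776, 1983.

[14] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, *Journal of the ACM* **30**, 852–865, 1983.

[15] R. Seidel, Backwards analysis of randomized geometric algorithms, in *New Trends in Discrete and Computational Geometry*, Springer, 37–67, 1993.

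[16] M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, 1995.
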